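# The Price of Adaptation in Markov Chain Monte Carlo: Sharp Concentration from Spectral Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper establishes a Bernstein inequality for adaptive Markov chain Monte Carlo (MCMC) whose only mixing assumption is a spectral gap. The kernels are reversible and may be selected by any rule that depends on the past. No drift, minorization, containment or diminishing adaptation condition is imposed. The leading term is governed by the asymptotic variances of the kernels actually used, and adaptation adds a term proportional to the length of their path. For $n$ steps, a gap $\gamma$ and a finite-dimensional family, the price per unit length is of order $\gamma^{-1}\log^{3/2}n$ for relative changes of the transition probabilities, and $\gamma^{-2}\log^2 n$ for changes in total variation. Both prices are attained with two kernels. A central limit theorem follows, as well as finite-sample bounds for adaptive Gibbs and Metropolis samplers.

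## 1 INTRODUCTION

We are concerned with the finite-sample accuracy of adaptive MCMC. Given a distribution $\pi$ and a bounded function $f$, the task is to

$$\text{estimate }\pi(f)\text{ by }\ n^{-1}\textstyle\sum_{t=0}^{n-1}f(X_t). \tag{1}$$

For a single reversible kernel, this problem is well understood. If the kernel has spectral gap $\gamma$, the error in (1) obeys Hoeffding and Bernstein inequalities with an effective sample size of order $\gamma n$ (Gillman, 1998; Lezaud, 1998; Paulin, 2015). In practice, however, the kernel is often tuned during the run (Haario et al., 2001). The samples then follow

$$X_{t+1}\sim P_{S_t}(X_t,\cdot),\qquad\text{where $S_t$ is chosen from the history up to time $t$.} \tag{2}$$

Although each $P_s$ preserves $\pi$, the scheme (2) does not. Its law is not a product of operators on $L^2(\pi)$, so the spectral proofs break down.

The theory of (2) has therefore relied on other assumptions. These include simultaneous uniform ergodicity (Laitinen and Vihola, 2024), containment (Roberts and Rosenthal, 2007), and simultaneous drift and minorization (Andrieu and Moulines, 2006; Atchadé and Fort, 2010; Saksman and Vihola, 2010). Drift and minorization can give very poor rates in high dimension (Qin and Hobert, 2021), whereas spectral gaps with polynomial dimension dependence are available (Andrieu et al., 2024). To our knowledge, it has remained open whether concentration under a spectral gap survives adaptation, and at what price. We answer both questions.

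1. We prove a Bernstein inequality for (2), valid for every adaptation rule, in which adaptation contributes a single additive term (Theorem 1).
2. We show that spectral gaps yield Lyapunov functions whose logarithms are Lipschitz in the kernel, uniformly in the state (Theorem 2).
3. We derive a central limit theorem with explicit thresholds on the amount of adaptation (Theorem 3).
4. We give matching lower bounds, including the powers of $\log n$ (Theorem 4).
5. We apply the results to Gibbs and Metropolis samplers. For the Adaptive Metropolis algorithm in dimension $d$, adaptation costs $\tilde O(d^4/(\gamma n))$ in (1) (Corollary 6).

The closest finite-sample results are the concentration bounds of Pillai and Smith (2013), which require positive curvature. Chimisov et al. (2018) point out the lack of mean squared error rates for adaptive MCMC. They obtain such rates under drift conditions when adaptation is increasingly rare; see also Hofstadler et al. (2024). Brown and Rosenthal (2024) bound the convergence of the marginal law under drift conditions. Zanetti (2026) treats concentration for time-inhomogeneous Markov chains, whose kernels do not react to the trajectory.

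Laitinen and Vihola (2024) also measure adaptation by its total length. Their Lemma 8 charges order $C^2(1-\rho)^{-2}$ per unit of total variation, provided that every kernel is within $C\rho^k$ of $\pi$ after $k$ steps from every starting point. We remove this hypothesis, and for relative changes of the kernel we obtain a linear dependence on the relaxation time. In exchange, we assume reversibility and pay for the metric entropy of the family.

**Notations** The letters $c,C$ denote positive universal constants which may change from line to line. Constants in $O(\cdot)$ are also universal. We write $\|\cdot\|_r$ for the norm of $L^r(\pi)$, $L^r_0$ for its centered subspace, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\pi)$. For a signed measure $\omega$, $|\omega|$ is its variation and $\omega^+$ its positive part. For kernels on $\mathsf X$, $\|P-P'\|=\sup_x|P(x,\cdot)-P'(x,\cdot)|(\mathsf X)$.

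## 2 NON-ASYMPTOTIC ANALYSIS FOR ARBITRARY ADAPTATION RULES

### 2.1 Main Results

Let $\mathsf X$ and $\mathsf S$ be standard Borel spaces, let $(P_s)_{s\in\mathsf S}$ be a jointly measurable family of Markov kernels on $\mathsf X$, and set $A_s=I-P_s$.

**A1.** Each $P_s$ is $\pi$-reversible. There is $\gamma\in(0,1]$ such that $\langle v,A_sv\rangle\ge\gamma\operatorname{Var}_\pi(v)$ for all $s\in\mathsf S$ and $v\in L^2(\pi)$.

**A2.** The process $(X_t,S_t)$ is adapted to a filtration $(\mathcal F_t)$, and $X_{t+1}$ has law $P_{S_t}(X_t,\cdot)$ given $\mathcal F_t$. The law of $X_0$ has a density with respect to $\pi$, whose $L^2(\pi)$ norm is $\chi<\infty$.

Throughout, $|f|\le1$ and $\pi(f)=0$. The asymptotic variance of $f$ under $P_s$ is $\sigma_s^2=2\langle f,A_s^{-1}f\rangle-\|f\|_2^2$. Define

$$\bar\sigma_s^2=\max(\sigma_s^2,\|f\|_2^2),\qquad \Sigma_n=\sum_{t<n}f(X_t),\qquad V_n=\sum_{t<n}\bar\sigma^2_{S_t}.$$

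Note that $\bar\sigma_s^2\le2/\gamma$, and that $\bar\sigma_s=\sigma_s$ when $P_s$ is positive semidefinite.

The size of the family enters through a covering number. Fix a horizon $n\ge8$.

**A3.** There are $\alpha\in[0,n^{-2}]$ and a measurable map $s\mapsto[s]$ from $\mathsf S$ to itself, taking $N<\infty$ values, such that $\|P_s-P_{[s]}\|\le\alpha$ for all $s$.

For a finite family one takes $\alpha=0$. For a bounded subset of $\mathbb R^p$ with a Lipschitz parametrization, $\log N$ is of order $p\log(1/\alpha)$. Set

$$q=\log(nN),\qquad T=q/\gamma.$$

It remains to measure a change of kernel. For $\varepsilon\ge0$, let

$$\delta_\varepsilon(s,s')=\sup_x\big(|P_s(x,\cdot)-P_{s'}(x,\cdot)|-\varepsilon P_{s'}(x,\cdot)\big)^+(\mathsf X\setminus\{x\}).$$

This is the probability mass not accounted for by a relative change of size $\varepsilon$. The cost of one update and the total cost are

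$$\Delta(s,s')=1\wedge\inf_{\varepsilon\ge0}\big\{\sqrt q\,\varepsilon+T\delta_\varepsilon(s,s')\big\},\qquad L_n=\sum_{t=1}^{n-1}\Delta(S_{t-1},S_t). \tag{3}$$

Any measurable upper bound may be used in place of $\Delta$. The results of this section are proved in Appendix A.

**Theorem 1.** *Assume A1, A2 and A3. For all $V>0$ and $u\ge1$,*

$$\mathbb P\Big(V_n\le V,\ \ |\Sigma_n|>\sqrt{2Vu}+CT(L_n+u)+C\gamma^{-1}\log\chi\Big)\le4e^{-u}+n\alpha. \tag{4}$$

The cost $L_n$ is random, and no bound on it is assumed. The worst gap $\gamma$ appears only in the additive terms, so a rule that finds kernels of small asymptotic variance improves the leading term. Without adaptation, (4) recovers the usual Bernstein inequality, up to a factor $\log n$ in the term $Tu$.

If $V_n\le V$ and $L_n\le L$ almost surely, and $\alpha\le n^{-3}$, integrating (4) gives the mean squared error bound

$$\mathbb E[\Sigma_n^2]\le C\{V+T^2(1+L)^2+\gamma^{-2}\log^2\chi\}.$$

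Let $\operatorname{rel}(s,s')=\inf\{\varepsilon:\delta_\varepsilon(s,s')=0\}$. Definition (3) gives three bounds on the price $TL_n$.

| Measure of adaptation | Bound on $TL_n$ |
|---|---|
| number $k$ of changes of kernel | $k\,\gamma^{-1}\log(nN)$ |
| $\ell_n^{\rm rel}=\sum_t\operatorname{rel}(S_{t-1},S_t)$ | $\ell_n^{\rm rel}\,\gamma^{-1}\log^{3/2}(nN)$ |
| $\ell_n^{\rm tv}=\sum_t\delta_0(S_{t-1},S_t)$ | $\ell_n^{\rm tv}\,\gamma^{-2}\log^2(nN)$ |

### 2.2 A Lyapunov Function for the Whole Family

A spectral gap controls solutions of the Poisson equation only outside a set $B$ of small $\pi$-measure. An adaptive rule may steer the chain into $B$ on purpose. The next result limits how often it can do so.

**Theorem 2.** *Assume A1, that $\mathsf S$ has $N$ elements, and that $8T\le n$. For every measurable $B\subset\mathsf X$, there are functions $(W_s)_{s\in\mathsf S}$ such that, $\pi$-almost everywhere and for all $s,s'$:*

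*(a) $W_s\ge1+\mathbb 1_B$, and $\|\max_sW_s\|_q\le C$;*

*(b) $W_{s'}\le e^{C\Delta(s,s')}W_s$;*

*(c) $P_sW_s\le W_s-(W_s-1)/(14T)+48\,\pi(B)^{1/2}$.*

Andrieu et al. (2015) build joint Lyapunov functions for the state and the parameter from assumed drift conditions. Here the drift is itself a consequence of A1, and the constant in (b) does not depend on the state.

## 3 LIMIT LAW AND OPTIMALITY

The proofs for this section are in Appendix B.

### 3.1 A Central Limit Theorem

In the next statement, all objects may depend on $n$.

**Theorem 3.** *Assume A1, A2 and A3 for each $n$. Suppose that, in probability,*

$$n^{-1/2}\{T(1+L_n)+\gamma^{-1}\log\chi\}\to0\quad\text{and}\quad n^{-1}\textstyle\sum_{t<n}\sigma^2_{S_t}\to\sigma^2,$$

*where $\sigma^2$ is a finite constant. Then $n^{-1/2}\Sigma_n$ converges in law to $\mathrm N(0,\sigma^2)$.*

Suppose that $\gamma$ and $\chi$ are fixed and that $N$ is polynomial in $n$. The first condition then holds if either

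$$\ell_n^{\rm rel}=o_{\mathbb P}\big(\sqrt n/\log^{3/2}n\big)\qquad\text{or}\qquad\ell_n^{\rm tv}=o_{\mathbb P}\big(\sqrt n/\log^2n\big). \tag{5}$$

### 3.2 Matching Lower Bounds

**Theorem 4.** *There are universal $c,n_0$ with the following property. For $n\ge n_0$ and $\gamma\le1/9$, each case below is realized on a finite state space, under A1 and A2, with $X_0\sim\pi$.*

*(a) Let $\eta\in(0,1]$, and let $k\le\gamma n^{3/4}$ be a positive integer. There are $N=2$ kernels and a rule making at most $2k$ changes such that*

$$\mathbb E[\Sigma_n]\ge T(c\eta k-2).$$

*One may require either $\operatorname{rel}\le\eta/\sqrt q$ in both directions, or $\delta_0\le\eta/T$. In both cases $L_n\le2\eta k$.*

*(b) Let $N\ge n_0$, and let $k\le\gamma n/\log N$ be a positive integer. There are at most $N$ kernels and a rule making at most $k$ changes such that $\mathbb E[\Sigma_n]\ge(ck-1)\gamma^{-1}\log N$.*

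By (a), each row of the table has the optimal dependence on $n$, on $\gamma$ and on the amount of adaptation. By (b), the dependence on $N$ cannot be removed, and it is optimal in the first row. We do not know the optimal power of $\log N$ in the other two rows.

The thresholds (5) are also sharp for triangular arrays. In (a), take $\gamma=1/9$, $\eta=1$ and $k=\lfloor\sqrt n/\log n\rfloor$. The corresponding condition in (5) then holds with $O$ in place of $o$. The variables $n^{-1/2}\Sigma_n$ are uniformly integrable by Theorem 1 and have means bounded away from zero, so no subsequence has a centered Gaussian limit. Yet the variance condition of Theorem 3 holds along a subsequence (see Appendix B.2).

## 4 APPLICATION TO ADAPTIVE SAMPLERS

We take $\alpha=n^{-3}$ in this section. The two numbered results are proved in Appendix C.

**Random-Scan Gibbs Samplers and Mixtures** Let $P_s=\sum_{i=1}^ds_iK_i$, where the $K_i$ are $\pi$-reversible and $s$ is a probability vector with $s_i\ge a/d$. If the uniform mixture has gap at least $\gamma_0\le1$, then A1 holds with $\gamma=a\gamma_0$. Moreover,

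$$\operatorname{rel}(s,s')\le\max_i|s_i/s_i'-1|,\qquad \|P_s-P_{s'}\|\le|s-s'|_1.$$

The second bound gives $N\le(1+2/\alpha)^d$. Hence every rule for learning the weights satisfies (4), with

$$TL_n\le\frac{C(d\log n)^{3/2}}{a\gamma_0}\sum_{t=1}^{n-1}\max_i\Big|\frac{S_{t-1,i}}{S_{t,i}}-1\Big|.$$

**Gaussian Random-Walk Metropolis** Let $\pi$ have a density on $\mathbb R^d$, and let $P_s$ be the Metropolis kernel with increments $\mathrm N(0,s)$. The affine-invariant distance between covariance matrices is $\rho(s,s')=\|\log(s^{-1/2}s's^{-1/2})\|_F$. It controls the cost of adaptation for every target.

**Proposition 5.** *For all positive definite $s,s'$, we have $\|P_s-P_{s'}\|\le C\rho(s,s')$ and $\Delta(s,s')\le C\sqrt q\,(\log T)\,\rho(s,s')$.*

**The Adaptive Metropolis Algorithm** In the recursive form of Saksman and Vihola (2010, Eq. 29), the algorithm of Haario et al. (2001) makes $(t+1)S_t$ nondecreasing in the Loewner order. Its covariances stay between two multiples of the identity when the support is bounded, or when the samples entering the update are clipped.

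**Corollary 6.** *Let $\mathsf S=\{s:aI\preceq s\preceq bI\}$ with $a>0$. Assume A1, A2, and that $(t+1)S_t$ is nondecreasing. Set $\lambda=\log(ndb/(a\gamma))$. For $V>0$ and $u\ge1$, outside an event of probability at most $4e^{-u}+n^{-2}$, the condition $V_n\le V$ implies*

$$|\Sigma_n|\le\sqrt{2Vu}+C\gamma^{-1}\big(d^4\lambda^{7/2}+d^2\lambda u+\log\chi\big).$$

Thus a polynomial bound on the relaxation times of the fixed kernels gives a polynomial sample complexity for the sampler that adapts at every step.

## A Proofs of Section 2

### A.1 Reduction to a finite family

Since $|\Sigma_n|\le n$, Theorem 1 is trivial unless $8T\le n$, which we now assume.

Replace $P_{S_t}$ by $P_{[S_t]}$ in (2), keeping the conditional law of each $S_t$ given $X_0,S_0,\dots,S_{t-1},X_t$. This changes the probability of any event concerning the first $n$ steps by at most $n\alpha$.

Only $\varepsilon\le1$ matters in (3), and for such $\varepsilon$ we have $\delta_\varepsilon([s],[s'])\le\delta_\varepsilon(s,s')+3\alpha$. Rounding therefore increases $L_n$ by at most $3nT\alpha\le3$.

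The self-adjoint operator $P_s-P_{[s]}$ has norm at most $\alpha$ on $L^\infty$, hence on $L^2$. Thus $|\sigma_s^2-\sigma_{[s]}^2|\le2\alpha/\gamma^2$, and $V_n$ changes by at most $T^2$. Both changes are absorbed by the term $CTu$ in (4), and both preserve the hypotheses of Theorem 3.

We may thus assume that $|\mathsf S|=N$. By induction, the law of each $X_t$ is then absolutely continuous with respect to $\pi$. Statements holding $\pi$-almost everywhere may therefore be evaluated at $X_t$.

Set

$$J=\lceil6q\rceil,\qquad m=J/\gamma,\qquad R_s=(I+A_s/\gamma)^{-1}.$$

Then $q\ge2$, $m\le7T$ and $m+1\le n$. In particular, $N^{1/q}$ and $(m+1)^{1/q}$ are at most $3$.

The resolvent $R_s$ is a geometric mixture of powers of $P_s$, so it is a $\pi$-preserving Markov operator. By A1, and then by interpolation with $L^\infty$,

$$\|R_s^Jv-\pi(v)\|_2\le2^{-J}\|v\|_2,\qquad\|R_s^Jv-\pi(v)\|_q\le2\cdot4^{-6}\|v\|_q. \tag{6}$$

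### A.2 Comparison of two kernels

Fix $s,s'$ and write $\Delta=\Delta(s,s')$. The first lemma is a two-kernel version of the $L^q$ sector inequality of Liskevich and Perelmuter (1995). It is related to the generalized convexity of Carbonaro and Dragičević (2020).

**Lemma 7.** *Let $1\le\Lambda<1/(42\Delta)$ and $v,v'\in L^q$. Define the $\mathbb R^2$-valued functions*

$$z=(v,\ \Lambda(v'-v)),\qquad y=(A_sv,\ \Lambda(A_{s'}v'-A_sv)).$$

*Then $\int|z|^{q-2}z\cdot y\,d\pi\ge-\|z\|_q^q/(2m)$.*

*Proof.* Choose $\varepsilon$ such that $\delta=\delta_\varepsilon(s,s')$ satisfies $\sqrt q\,\varepsilon+T\delta\le1/(42\Lambda)$. Let $Q_s$ be the symmetric measure $\pi(dx)P_s(x,dx')$ restricted to $x\ne x'$. Clipping densities gives

$$Q_{s'}-Q_s=\beta Q_{s'}+\omega,$$

where $|\beta|\le\varepsilon$, and $|\omega|=(|Q_{s'}-Q_s|-\varepsilon Q_{s'})^+$ has both marginals at most $\delta\pi$.

Write $\Psi(z)=|z|^{q-2}z$, $\nabla v=v(x')-v(x)$ and $\mathbf b=(-1,\Lambda)$, so that $|\mathbf b|\le\sqrt2\Lambda$. Since $y=A_{s'}z+\mathbf b\,(A_{s'}-A_s)v$, reversibility yields

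$$\int\Psi(z)\cdot y\,d\pi=\frac12\int\nabla[\Psi(z)]\cdot(\nabla z+\beta\,\mathbf b\nabla v)\,dQ_{s'}+\frac12\int\nabla[\Psi(z)]\cdot\mathbf b\,\nabla v\,d\omega.$$

The Jacobian of $\Psi$ is symmetric, with eigenvalues $|z|^{q-2}$ and $(q-1)|z|^{q-2}$. Averaging it along a segment gives $\nabla[\Psi(z)]=H\nabla z$, where $hI\preceq H\preceq qhI$ for some $h\ge0$. Such a matrix satisfies $|H\xi|\,|\xi|\le\sqrt q\,\xi\cdot H\xi$. Since $|\nabla v|\le|\nabla z|$ and $\sqrt{2q}\,\Lambda\varepsilon\le1$, the first integrand is nonnegative.

For the second term, use $|\nabla[\Psi(z)]|\,|\nabla v|\le2(|z(x)|^q+|z(x')|^q)$. Its absolute value is then at most $3\Lambda\delta\|z\|_q^q$, and $3\Lambda\delta\le1/(14T)\le1/(2m)$. ∎

**Lemma 8.** *For $0\le j\le J$, $\|R_s^j-R_{s'}^j\|_{L^q\to L^q}\le C\Delta$. On $L_0^q$, $\|A_s^{-1}\|\le CT$ and $\|A_s^{-1}-A_{s'}^{-1}\|\le CT\Delta$.*

*Proof.* The first claim is trivial if $\Delta\ge1/42$. Otherwise, take $\Lambda$ as in Lemma 7 and form $z_j,y_j$ from the pair $(R_s^jv,R_{s'}^jv)$. Then $z_j+y_j/\gamma=z_{j-1}$ and $z_0=(v,0)$. Pairing with $\Psi(z_j)$ and applying Hölder's inequality gives

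$$\big(1-\tfrac1{2J}\big)\|z_j\|_q\le\|z_{j-1}\|_q.$$

Hence $\Lambda\|R_s^jv-R_{s'}^jv\|_q\le\|z_j\|_q\le2\|v\|_q$. Now let $\Lambda\uparrow1/(42\Delta)$.

The other claims follow from the first, from (6), and from the identity $A_s^{-1}=\gamma^{-1}\sum_{j=1}^JR_s^j(I-R_s^J)^{-1}$ on $L_0^q$. ∎

For $0\le g\in L^q$, let $e_s=e_s[g]$ be the increasing limit of the iteration $e\leftarrow\max(g,\frac m{m+1}P_se)$, started at $g$. For $1\le p\le q$, each step satisfies $\|e_{\rm new}\|_p^p\le\|g\|_p^p+\frac m{m+1}\|e_{\rm old}\|_p^p$. Therefore

$$\|e_s\|_p^p\le(m+1)\|g\|_p^p. \tag{7}$$

The limit is a fixed point of the iteration. Consequently $r_s=e_s+mA_se_s$ satisfies $0\le r_s\le(m+1)g$, and $r_s$ vanishes wherever $e_s>g$. Define

$$w_s[g]=e_s+\frac2J\sum_{j=1}^J(1+1/J)^{j-1}R_s^je_s.$$

**Lemma 9.** *The functions $w_s=w_s[g]$ satisfy*

$$w_s\ge g,\qquad\|w_s\|_q\le15\|g\|_q,\qquad\|w_s-w_{s'}\|_q\le C\Delta\|g\|_q,\qquad mA_sw_s\ge w_s-6R_s^Je_s.$$

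*Proof.* The coefficients defining $w_s$ are nonnegative and sum to less than $5$. With (7), this proves the first two claims.

For the third, by Lemma 8 it suffices to show that $\|e_s-e_{s'}\|_q\le C\Delta\|g\|_q$, and we may assume $\Delta<1/42$. Apply Lemma 7 to $(e_s,e_{s'})$. Since $z+my=(r_s,\Lambda(r_{s'}-r_s))$,

$$\tfrac12\|z\|_q^q\le\int|z|^{q-2}\big\{e_sr_s+\Lambda^2(e_{s'}-e_s)(r_{s'}-r_s)\big\}\,d\pi.$$

Where $r_{s'}>0$, we have $e_{s'}=g\le e_s$. The integrand is therefore at most

$$|z|^{q-2}r_s\{e_s-\Lambda^2(e_{s'}-e_s)\}.$$

Where this quantity is positive, we have $e_s=g$ and $0\le\Lambda(e_{s'}-e_s)\le g$, so $|z|\le\sqrt2g$. It follows that $\|z\|_q^q\le2^{q/2}(m+1)\|g\|_q^q$. Hence $\Lambda\|e_s-e_{s'}\|_q\le5\|g\|_q$, and we let $\Lambda\uparrow1/(42\Delta)$.

For the last claim, use $mA_sR_s^j=J(R_s^{j-1}-R_s^j)$ and sum by parts:

$$mA_s(w_s-e_s)=2e_s+(w_s-e_s)-2(1+1/J)^JR_s^Je_s.$$

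Adding $mA_se_s\ge-e_s$ completes the proof. ∎

### A.3 Proof of Theorem 2

We turn the norm bounds of Lemma 9 into pointwise bounds by an iteration in the manner of Rubio de Francia (1984). Start from $g_0=\mathbb 1_B$. With the convention $0/0=0$, define

$$G_k=\max_{s,s'}\frac{|w_s[g_k]-w_{s'}[g_k]|}{K\Delta(s,s')},\qquad H_k=12\max_s\big|R_s^Je_s[g_k]-\pi(e_s[g_k])\big|,$$

$$g_{k+1}=(G_k-2^{-k})^++H_k.$$

A maximum over $N^2$ functions costs a factor $N^{2/q}\le9$ in $L^q$. By Lemma 9, a universal choice of $K$ thus ensures $\|G_k\|_q\le\|g_k\|_q/8$. By (6) and (7),

$$\|H_k\|_q\le216\cdot4^{-6}\|g_k\|_q\le\tfrac18\|g_k\|_q,\qquad\|H_k\|_2\le12\sqrt{Nn}\,2^{-J}\|g_k\|_2\le\tfrac14\|g_k\|_2.$$

Hence $\|g_k\|_q\le4^{-k}\pi(B)^{1/q}$. It follows that

$$\|(G_k-2^{-k})^+\|_2^2\le2^{k(q-2)}\|G_k\|_q^q\le4^{-k}\pi(B).$$

Thus $\|g_{k+1}\|_2\le2^{-k}\pi(B)^{1/2}+\|g_k\|_2/4$, and summation gives

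$$\textstyle\sum_{k\ge0}\|g_k\|_2\le4\,\pi(B)^{1/2}. \tag{8}$$

Set $W_s=1+\sum_{k\ge0}w_s[g_k]$. The series converges in $L^q$, and (a) follows from Lemma 9. Moreover, $W_s\ge1+\sum_kg_k$. Since $G_k\le2^{-k}+g_{k+1}$,

$$|W_s-W_{s'}|\le K\Delta(s,s')\sum_k(2^{-k}+g_{k+1})\le2K\Delta(s,s')\,W_s,$$

which proves (b).

Finally, (7) with $p=1$ gives $6R_s^Je_s[g_k]\le6(m+1)\|g_k\|_2+g_{k+1}/2$. Summing the last inequality of Lemma 9 over $k$ and using (8), we obtain

$$mA_sW_s\ge(W_s-1)/2-24(m+1)\pi(B)^{1/2}.$$

Dividing by $m$ and using $1\le m\le7T$ proves (c). ∎

### A.4 Visits to a rare set

Given $B$, we start a *pause* of $M=\lceil7T\rceil$ steps whenever the chain is in $B$ and no pause is running. Pauses are only a device of the analysis. Formally, let $b_0=0$ and

$$a_i=\min\{t\ge b_{i-1}:X_t\in B\text{ or }t\ge n\},\qquad b_i=a_i+M\,\mathbb 1\{a_i<n\}.$$

For $k\le n$, let $\nu_k=\#\{i:a_i<k\}$. A time $t<n$ is *active* if it lies in no interval $[a_i,b_i)$. This event belongs to $\mathcal F_t$ and implies $X_t\notin B$.

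**Lemma 10.** *If $\pi(B)\le(48n)^{-2}$ and $u\ge1$, then $\nu_n\le C(L_n+u+q^{-1}\log\chi)$ with probability at least $1-e^{-u}$.*

*Proof.* We may freeze the parameter after time $n-1$. With the constant of Theorem 2(b), set

$$D_t=e^{-CL_{t+1}}(1+1/n)^{-t},\qquad Y_t=D_tW_{S_t}(X_t).$$

Theorem 2 gives

$$\mathbb E[Y_{t+1}\mid\mathcal F_t]\le\Big(1-\frac1{14T}\Big)Y_t+\frac{D_t}{14T}\le Y_t.$$

The sequence $D_t$ is nonincreasing, and $D_t\le Y_t/2$ when $X_t\in B$. On that event, iterating $M$ times gives

$$\mathbb E[Y_{t+M}\mid\mathcal F_t]\le\tfrac12(1+e^{-1/2})Y_t\le e^{-1/5}Y_t.$$

By optional stopping, $\exp(\#\{j\le i:a_j<n\}/5)\,Y_{b_i}$ is a supermartingale in $i$. Take $i=n$, and use $b_n\le2n$ and $W_s\ge1$, to get

$$\mathbb E\,e^{\nu_n/5-CL_n}\le e^2\,\mathbb EY_0.$$

By interpolation, the initial density has $L^{q/(q-1)}$ norm at most $\chi^{2/q}$. Hölder's inequality and Theorem 2(a) then give $\mathbb EY_0\le C\chi^{2/q}$. Markov's inequality concludes the proof. ∎

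### A.5 An exponential martingale

The next lemma combines the perturbed-operator method (Lezaud, 1998) with the telescoping argument of Andrieu and Moulines (2006), applied at active times only.

**Lemma 11.** *Let $\theta\in\mathbb C$ with $0<|\theta|\le c/T$. There are a set $B$ with $\pi(B)\le(48n)^{-2}$ and a martingale $(Z_k)_{k\le n}$ with $Z_0=1$, such that*

$$Z_k=\exp\Big(\theta\Sigma_k-\frac{\theta^2}2\sum_{t<k}\sigma_{S_t}^2+E_k\Big),\qquad|E_k|\le C|\theta|T\big(1+\nu_k+L_k+|\theta|^2V_k\big). \tag{9}$$

*If $\theta$ is real, so is $E_k$.*

*Proof.* **A perturbed Poisson equation.** Let $F=(1-e^{-\theta f})/\theta$, so that $|F|\le2$ and $|F-f|\le|\theta|f^2$. Write $\Pi v=v-\pi(v)$. By Lemma 8, for small $c$ the right-hand side of

$$h_s=A_s^{-1}\Pi(F+\theta Fh_s)$$

is a $\frac12$-contraction in $h_s$ on $L_0^q$. The solution satisfies

$$\|h_s\|_q\le CT,\qquad\|h_s-h_{s'}\|_q\le CT\Delta(s,s'), \tag{10}$$

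where the second bound follows by subtracting the two equations. The function $\phi_s=1+\theta h_s$ obeys

$$P_s\phi_s=e^{-\theta f}\phi_s+\kappa_s,\qquad\kappa_s=\theta\pi(F)+\theta^2\pi(Fh_s). \tag{11}$$

Taylor's formula gives $\theta\pi(F)=-\theta^2\|f\|_2^2/2+O(|\theta|^3\|f\|_2^2)$. Next, put $\zeta=A_s^{-1/2}\Pi F$ and $Uv=\theta A_s^{-1/2}\Pi(FA_s^{-1/2}v)$ on $L_0^2$. Then $\pi(Fh_s)=\pi(\zeta\,(I-U)^{-1}\zeta)$, and

$$\|U\|\le2|\theta|/\gamma,\qquad\|\zeta-A_s^{-1/2}f\|_2\le|\theta|\gamma^{-1/2}\|f\|_2,$$

$$\|A_s^{-1/2}f\|_2^2=\tfrac12(\sigma_s^2+\|f\|_2^2)\le\bar\sigma_s^2.$$

Combining these estimates,

$$\kappa_s=\theta^2\sigma_s^2/2+O(|\theta|^3\bar\sigma_s^2/\gamma). \tag{12}$$

**Truncation.** Let $B'$ be the set where $|h_s|>C_1T$ for some $s$, or $|h_s-h_{s'}|>C_1T\Delta(s,s')$ for some $s,s'$. Let

$$B=B'\cup\{\max_sP_s(|h_s|\mathbb 1_{B'})>1/n\}.$$

By (10) and the Markov and Cauchy–Schwarz inequalities,

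$$\pi(B')\le2N^2(C/C_1)^q,\qquad\pi(B)\le\pi(B')+CNnT\,\pi(B')^{1/2}.$$

Since $T\le n$ and $Nn=e^q$, a universal $C_1$ gives $\pi(B)\le(48n)^{-2}$. Decrease $c$ so that $C_1c\le1/2$, and set $\psi_s=1+\theta h_s\mathbb 1_{\mathsf X\setminus B'}$. Then, everywhere,

$$|\log\psi_s|\le C|\theta|T,\qquad|\log\psi_s-\log\psi_{s'}|\le C|\theta|T\Delta(s,s'). \tag{13}$$

Outside $B$, (11) gives $P_s\psi_s=e^{-\theta f}\psi_s+\kappa_s+O(|\theta|/n)$. Together with (12) and $\bar\sigma_s^2\le2/\gamma$, this yields

$$\log\frac{P_s\psi_s}{\psi_s}=-\theta f+\frac{\theta^2\sigma_s^2}2+O\big(|\theta|^3T\bar\sigma_s^2+|\theta|/n\big)\quad\text{outside }B. \tag{14}$$

**The martingale.** Define

$$Z_k=\prod_{t<k,\ t\text{ active}}\frac{\psi_{S_t}(X_{t+1})}{P_{S_t}\psi_{S_t}(X_t)}.$$

This is a martingale by A2. Substitute (14) in the denominators. The active times before $k$ form at most $\nu_k+1$ intervals. Telescoping over each interval and using (13),

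$$\sum_{t<k,\ t\text{ active}}\{\log\psi_{S_t}(X_{t+1})-\log\psi_{S_t}(X_t)\}=O\big(|\theta|T(1+\nu_k+L_k)\big).$$

There are at most $M\nu_k$ inactive times before $k$, and at each of them $|\theta f(X_t)-\theta^2\sigma_{S_t}^2/2|\le2|\theta|$. Adding these terms to the exponent proves (9). ∎

### A.6 Proof of Theorem 1

Take $\theta=\min(\sqrt{2u/V},\,c/T)$ in Lemma 11. With probability at least $1-2e^{-u}$, both $Z_n\le e^u$ and the bound of Lemma 10 hold. If in addition $V_n\le V$, then (9) and $T/q=1/\gamma$ give

$$\Sigma_n\le\frac u\theta+\frac{\theta V}2+CT\theta^2V+CT(L_n+u)+C\gamma^{-1}\log\chi.$$

Here $u/\theta+\theta V/2\le\sqrt{2Vu}+Tu/c$ and $\theta^2V\le2u$. The same argument applies to $-f$. Section A.1 accounts for the remaining probability $n\alpha$. ∎

## B Proofs of Section 3

### B.1 Proof of Theorem 3

We have $8T\le n$ for large $n$, and $n\alpha\to0$. By Section A.1, we may therefore take the family to be finite.

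Fix a real $\xi\ne0$ and let $\theta=\mathrm i\xi/\sqrt n$. Then $|\theta|T\to0$, so Lemma 11 applies for large $n$. Lemma 10 and the hypotheses give $|\theta|T(\nu_n+L_n)\to0$ in probability. Also, $V_n\le(\sigma^2+2)n$ with probability tending to one.

Let $\tau$ be the largest $k\le n$ such that $|\theta|T(\nu_k+L_k)\le1$ and $V_k\le(\sigma^2+2)n$. These quantities are nondecreasing in $k$ and $\mathcal F_{k-1}$-measurable, so $\tau$ is a stopping time. Hence $\mathbb EZ_\tau=1$. Moreover, $\mathbb P(\tau=n)\to1$.

By (9), $Z_\tau$ is bounded uniformly in $n$, and

$$Z_\tau-\exp\big(\mathrm i\xi\Sigma_n/\sqrt n+\xi^2\sigma^2/2\big)\to0\quad\text{in probability}.$$

Bounded convergence gives $\mathbb E\exp(\mathrm i\xi\Sigma_n/\sqrt n)\to e^{-\xi^2\sigma^2/2}$. ∎

### B.2 Proof of Theorem 4

We use two standard facts (Lyons and Peres, 2016, Chapter 2). Consider a chain on a finite connected network with vertex weights $\omega$, which moves from $x$ to a neighbor $x'$ with probability $\mathrm{cond}(x,x')/\omega(x)$ and otherwise stays put.

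- Starting from $x_0$, the expected number of visits to $x$ before hitting $o$ is $\omega(x)$ times the voltage at $x$, for the unit current from $x_0$ to the grounded vertex $o$.
- The commute time between two vertices is the total weight times their effective resistance.

**The network.** Let $D$ be odd. Generations $0,\dots,D$ form a binary tree with root $x_0$, whose edges are labeled $+$ or $-$. From each leaf $y\in\{\pm\}^D$, a path continues through generations $D+1,\dots,2D$. All these paths end at a common vertex $o$, of generation $2D+1$.

A vertex of generation $i\le2D$ has weight $4^i$, and $o$ has weight $2^D4^{2D+1}$. The total weight is at most $6\cdot32^D$, and $\pi$ is the normalized weight.

For $s\in\{0,1\}$, an edge between generations $i-1$ and $i$ has conductance $\gamma4^i$, multiplied by $a_s\in[0,1]$ if it is labeled $-$. The probability of moving is at most $9\gamma\le1$, so this defines a $\pi$-reversible kernel $P_s$.

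Away from $o$, the generation increases with probability at least $4\gamma$ and decreases with probability at most $\gamma$. The hitting time $\tau_o$ therefore has mean at most $(2D+1)/(3\gamma)\le D/\gamma$ from any vertex.

Similarly, $G=2^{-\text{generation}}$ satisfies $A_sG\ge\gamma G$ away from $o$. For $v$ with $v(o)=0$, the inequality $\nabla G\,\nabla(v^2/G)\le(\nabla v)^2$ gives

$$\langle v,A_sv\rangle\ge\langle v^2/G,A_sG\rangle\ge\gamma\|v\|_2^2\ge\gamma\operatorname{Var}_\pi(v).$$

The two outer expressions are unchanged by adding a constant to $v$, so A1 holds.

**The gain from a change of kernel.** Let $\varphi:\{\pm\}^D\to[-1,1]$ be odd. Set $f=\varphi(y)$ on generations $D+1,\dots,2D$ of the path from $y$, and $f=0$ elsewhere. Then $\pi(f)=0$.

Let $h_s(x)$ be the expectation of $\sum_{t<\tau_o}f(X_t)$ under $P_s$, started from $x$. Then $h_s(o)=0$ and $|h_s|\le D/\gamma$. We have $A_sh_s=f$ away from $o$, and also at $o$ because both sides are centered. For any rule, it follows that

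$$\mathbb E\Sigma_n\ge\mathbb E\sum_{t=1}^{n-1}(h_{S_t}-h_{S_{t-1}})(X_t)-2D/\gamma. \tag{15}$$

Let $p_s(y)$ be the part of the unit current from $x_0$ to $o$ that passes through the leaf $y$. By the first network fact,

$$h_s(x_0)=H\sum_yp_s(y)\varphi(y),\qquad H=\sum_{i=D+1}^{2D}\ \sum_{j=i+1}^{2D+1}\frac{4^{i-j}}\gamma\ge\frac D{4\gamma}.$$

Consider the resistance from a vertex of generation $i$ to $o$ through its descendants. It depends only on $i$ and $s$, and we write it as $r_i/(\gamma4^i)$. Following only $+$ edges shows that $r_i\le1/3$. Currents split in proportion to conductances, so $p_s$ is a product measure. Under it, the odds of $-$ against $+$ in position $i$ are

$$a_s(1+r_i)/(1+a_sr_i). \tag{16}$$

**Proof of (a).** Let $D$ be the largest odd integer with $6\cdot32^D\le n^{1/4}$. Then $cq\le D\le q$ for $n\ge n_0$.

*Relative changes.* Let $\varepsilon=\eta/\sqrt q$, $a_0=1$ and $a_1=1-\varepsilon/2$, and let $\varphi$ be the majority function. Then $\operatorname{rel}\le\varepsilon$ in both directions, and $p_0(\varphi)=0$. By (16), each letter has mean at least $3\varepsilon/16$ under $p_1$.

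For independent letters of common mean $b\in[0,D^{-1/2}]$, the derivative in $b$ of the expected majority is

$$D\binom{D-1}{(D-1)/2}\Big(\frac{1-b^2}4\Big)^{(D-1)/2}\ge c\sqrt D.$$

Since majority is monotone, $p_1(\varphi)\ge c\varepsilon\sqrt D\ge c\eta$.

*Changes in total variation.* Let $a_0=\eta/(5q)$ and $a_1=0$. Let $\varphi$ equal $1$ on the all-$+$ word, $-1$ on the all-$-$ word, and $0$ otherwise. Then $\delta_0\le5\gamma a_0=\eta/T$ and $p_1(\varphi)=1$. The odds (16) are at least $a_0$ under $p_0$, so $p_0(\varphi)\le(1+a_0)^{-D}\le1-c\eta$.

In both cases, $(h_1-h_0)(x_0)\ge c\eta T$.

*The rule.* Start with $S_0=0$. Change to $1$ on a visit to $x_0$, and back to $0$ on the next visit to $o$. Stop adapting after $k$ such cycles.

The commute time between $x_0$ and $o$ is at most $2\cdot32^D/\gamma$. The expected time of the $k$-th change to $1$ is therefore at most $3k\,32^D/\gamma\le n/2$. With probability at least $1/2$, it occurs before time $n$. Changes made at $o$ contribute zero to (15), so $\mathbb E\Sigma_n\ge T(c\eta k-2)$.

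The expected time spent with $S_t=1$ is at most $kD/\gamma$. For the choice of $k$ and $\gamma$ in Section 3.2, this is $O(\sqrt n)$. Thus $n^{-1}\sum_{t<n}\sigma_{S_t}^2-\sigma_0^2\to0$ in probability. Since $\sigma_0^2\le2/\gamma$, the variance condition of Theorem 3 holds along a subsequence.

**Proof of (b).** Let $D$ be the largest odd integer with $6\cdot32^D\le N$, so that $c\log N\le D\le(\log N)/3$. Use the kernel $P_1$ and the function $f$ of the total variation case, for which $h_1(x_0)=H$.

Split each vertex $x$ into $\omega(x)$ points, and after each step choose a point of the current vertex uniformly. The resulting kernel $\bar P$ is symmetric on at most $N$ points. Its spectrum is that of $P_1$ together with $0$, so it satisfies A1. The root remains a single point.

For every point $z$ with $f(z)=0$, let $\bar P_z$ be the conjugate of $\bar P$ by the transposition of $z$ and $x_0$. This preserves the uniform law, the function $f$ and the gap. The corresponding Poisson solution equals $H$ at $z$. It vanishes on the image of the block $o$, where $f$ also vanishes.

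Whenever the chain reaches a point $z'$ of that image, change to $\bar P_{z'}$, up to $k$ times. Each change contributes $H$ to (15). The $k$-th change has expected time at most $1+kD/\gamma\le n/2$. Hence

$$\mathbb E\Sigma_n\ge(k/8-2)D/\gamma\ge(ck-1)\gamma^{-1}\log N.\qquad∎$$

## C Proofs of Section 4

### C.1 Proof of Proposition 5

Write $\rho=\rho(s,s')>0$. Let $Y$ be the log-ratio of the densities of $\mathrm N(0,s)$ and $\mathrm N(0,s')$, evaluated at a sample of the latter. The acceptance probability does not depend on $s$, so

$$\delta_\varepsilon(s,s')\le\mathbb E(|e^Y-1|-\varepsilon)^+,\qquad\|P_s-P_{s'}\|\le2\,\mathbb E|e^Y-1|.$$

Simultaneous diagonalization gives $Y=\frac12\sum_i\{\lambda_i-(e^{\lambda_i}-1)\xi_i^2\}$, where the $\xi_i$ are independent standard Gaussians and $\sum_i\lambda_i^2=\rho^2$.

For $\rho\le1$, we have $|\mathbb EY|\le\rho^2/2$, and the coefficients of the $\xi_i^2$ have Euclidean norm at most $\rho$. The chi-square moment generating function then gives $\mathbb Ee^U\le2$ for $U=|Y|/(C_2\rho)$, with a universal $C_2\ge1$.

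If $\rho\le1/(4C_2)$, then

$$|e^Y-1|\le|Y|e^{|Y|}\le4C_2\rho\,e^{U/2}.$$

This proves the first claim, which is trivial for larger $\rho$.

For the second claim, take $\varepsilon=8C_2\rho\log T$. If $\varepsilon>1$, the claim follows from $\Delta\le1$. Otherwise $\rho\le1/(4C_2)$, and $|e^Y-1|>\varepsilon$ forces $|Y|>\varepsilon/2$, that is, $U>4\log T$. Therefore $\delta_\varepsilon\le8C_2\rho/T^2$. Substituting in (3) concludes the proof. ∎

### C.2 Proof of Corollary 6

On $\mathsf S$, the length of the straight segment gives $\rho(s,s')\le\|s-s'\|_F/a$. By Proposition 5 and a volume bound, A3 holds with $N\le(1+C\sqrt d\,bn^3/a)^{d^2}$. Thus $q\le Cd^2\lambda$ and $\log T\le C\lambda$.

If $s\preceq s'$, then $\rho(s,s')\le\log\det s'-\log\det s$. Apply this to $tS_{t-1}\preceq(t+1)S_t$, and note that rescaling a matrix by $1+1/t$ moves it a distance $\sqrt d\log(1+1/t)$. This gives

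$$\sum_{t=1}^{n-1}\rho(S_{t-1},S_t)\le\log\frac{\det(nS_{n-1})}{\det S_0}+\sqrt d\log n\le2d\lambda.$$

Proposition 5 now yields $TL_n\le C\gamma^{-1}d^4\lambda^{7/2}$, and Theorem 1 gives the result. ∎
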